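# The Last Iterate of the Inertial Proximal Algorithm for Split Variational Inclusions with Large Stepsizes: A Sharp Logarithmic Rate for One Operator and No Uniform Rate for Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Ma proved weak convergence of an inertial proximal algorithm for the split variational inclusion $0\in Y_1(p)$, $0\in Y_2(Ap)$. Their stepsize is of Polyak type, and its growth is capped. We study the squared residual of the $N$th iterate when the normalized cap $K$ exceeds the classical value $2$. For $Y_1=0$, we prove that it is $O((\log N)^{-\kappa})$, where

$$\kappa=\log_2\frac{4K-2\alpha\delta}{\alpha\delta(K-2)}$$

and $\alpha,\delta$ are the relaxation and stepsize parameters. We construct problems attaining this order when there is no inertia and no stepsize growth. The exponent remains optimal for every admissible growth sequence and every eventually vanishing inertia. If $Y_1$ may be a skew linear operator and the normalized initial stepsize exceeds $2$, then the algorithm without inertia has no uniform last-iterate rate at all.

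**Keywords:** split variational inclusion problem; self-adaptive stepsize; last iterate; lower bound

**MSC:** 47H05; 47J25; 65K10; 90C60

## 1. Introduction

Consider maximal monotone operators $Y_1,Y_2$ on real Hilbert spaces $X_1,X_2$, linked by a bounded linear map $A:X_1\to X_2$. The split variational inclusion problem (SVIP) [1] asks for a point of

$$S=\{p\in X_1:\ 0\in Y_1(p),\ 0\in Y_2(Ap)\}.\tag{1}$$

Fix $\lambda>0$, write $J_\lambda^Y=(I+\lambda Y)^{-1}$, and put

$$G=I-J_\lambda^{Y_2},\qquad F(p)=\tfrac12\|GAp\|^2,\qquad B=A^*GA.\tag{2}$$

The squared residual $F$ vanishes exactly where the second inclusion holds. The operator $B$ is often denoted by $\nabla F$, and it is that gradient when $Y_2$ is a normal cone. In general $B$ is not a gradient: take $A=I$ and let $Y_2$ be a quarter turn of the plane.

Rescaling $X_1$ replaces $A$ by $A/\|A\|$ and multiplies all stepsizes below by $\|A\|^2$. We therefore assume $\|A\|\le1$ throughout.

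### 1.1. Related Algorithms

Byrne et al. [2] iterate $p_{n+1}=J_\lambda^{Y_1}(p_n-hBp_n)$ with $0<h<2$. Choosing $h$ requires an estimate of the norm of $A$. For split feasibility, López et al. [3] removed this requirement with a Polyak-type stepsize proportional to $F/\|B\|^2$. Cholamjiak et al. [4] used that stepsize for the SVIP in the scheme

$$\begin{aligned}&\Lambda_n=p_n+\theta_n(p_n-p_{n-1}),\qquad y_n=\Lambda_n-\frac{\delta F(\Lambda_n)}{\|B\Lambda_n\|^2}B\Lambda_n,\\&p_{n+1}=\Lambda_n+\alpha\big(J_\lambda^{Y_1}(2y_n-\Lambda_n)-y_n\big),\end{aligned}\tag{3}$$

where $\alpha,\delta\in(0,2)$. Zhang and Ma [5] then proposed the following method, which we call **Algorithm 1**:

$$\begin{aligned}&\Lambda_n=p_n+\theta_n(p_n-p_{n-1}),\\&p_{n+1}=(1-\alpha)\Lambda_n+\alpha(2J_\lambda^{Y_1}-I)(\Lambda_n-\lambda_nB\Lambda_n),\end{aligned}\tag{4}$$

$$\lambda_{n+1}=\min\left\{\frac{\delta F(\Lambda_n)}{\|B\Lambda_n\|^2},\ \vartheta_n\lambda_n\right\}.\tag{5}$$

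The quotient is read as $+\infty$ if $B\Lambda_n=0$. They proved weak convergence to a point of $S$ under the following assumptions, which we also adopt.

**(T1)** $S\neq\emptyset$.

**(T2)** $\alpha\in(0,1)$, $\delta\in(0,4)$, $\lambda_1>0$, $\theta_n\ge0$, $\vartheta_n\ge1$, $\sum\theta_n<\infty$ and $\sum(\vartheta_n-1)<\infty$.

No rate is given in [5]. For forward steps on a cocoercive operator, the usual last-iterate bounds rely on a small stepsize, which makes the iteration nonexpansive; see [6]. For Polyak's stepsize on smooth convex functions, He et al. [7] showed that the best-iterate order $1/N$ is tight. On nonsmooth convex functions, Zamani and Glineur [8] gave examples with last-iterate error of order $N^{-1/4}$. Polyak-type steps for monotone equations have also been studied within extragradient methods [9]. These results do not determine the last-iterate rate of (4)–(5).

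### 1.2. Motivation and Contributions

Rule (5) keeps the effective stepsize $\alpha\lambda_n$ below

$$K=\alpha\lambda_1\prod_{n\ge1}\vartheta_n.$$

Since the method is designed for users who do not know $\|A\|$, nothing forces $K\le2$. For $K>2$ define

$$\gamma=\frac{\alpha\delta}2,\qquad a=\gamma\Big(1-\frac2K\Big),\qquad b=2-\gamma,\qquad\kappa=\log_2\Big(1+\frac ba\Big).\tag{6}$$

This is the exponent in the abstract. Our results show how far the theorem of [5] can be made quantitative.

- For $Y_1=0$ and $K>2$, we prove $F(p_N)=O((\log N)^{-\kappa})$ under (T1)–(T2) (Theorem 1).
- For $\theta_n\equiv0$ and $\vartheta_n\equiv1$, this order is attained for every $N$, in dimension at most $N+1$ (Theorem 2). One infinite-dimensional problem nearly attains it infinitely often (Corollary 1).
- The exponent cannot be increased for any admissible $\{\vartheta_n\}$ with $K>2$ and any eventually vanishing $\{\theta_n\}$ (Corollary 2).
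- For $\alpha\lambda_1>2$ and $\theta_n\equiv0$, allowing a skew linear $Y_1$ destroys every uniform rate (Theorem 3).

Several tools come from earlier work. Comparing the last iterate with earlier iterates or their averages follows [10,11], and the weights that absorb inertia are those of [12]. Building an operator from a prescribed trajectory is standard in performance estimation [13]. A new coordinate at each step is used in [14], and a Polyak stepsize that stays constant along a worst-case trajectory is used in [7]. The chain of quarter turns in Theorem 3 is in the spirit of [15]. The main new ingredients are the two-scale inequality of Lemma 5 and the construction of Lemma 7.

### 1.3. Organization

Section 2 collects the tools. Sections 3 and 4 contain the upper and lower bounds. Section 5 derives consequences, and Sections 6 and 7 summarize the results and their limits.

## 2. Preliminaries

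**Definition 1.** A map $T$ defined on a subset of a Hilbert space is *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ on its domain.

**Lemma 1** ([16]). *An everywhere defined map $T$ is firmly nonexpansive if and only if $T=I-J_\lambda^Y$ for a maximal monotone operator $Y$.*

In particular,

$$\langle Bx-By,x-y\rangle\ge\|GAx-GAy\|^2\ge\|Bx-By\|^2.\tag{7}$$

**Lemma 2** ([17]). *A firmly nonexpansive map on a nonempty subset of a Hilbert space has a firmly nonexpansive extension to the whole space, with values in the closed convex hull of the original range.*

**Lemma 3.** *Let $H$ be a Hilbert space. Suppose a family of triples $(x_n,g_n,s_n)\in H\times H\times[0,\infty)$ contains $(0,0,0)$ and satisfies*

$$\|g_n-g_m\|^2+(s_n-s_m)^2\le\langle g_n-g_m,x_n-x_m\rangle\quad\text{for all }m,n.\tag{8}$$

*Put $X_1=H$, $X_2=H\times\mathbb R$ and $Ax=(x,0)$. Then there is a maximal monotone $Y_2$ with $0\in Y_2(0)$ such that*

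$$Bx_n=g_n,\qquad 2F(x_n)=\|g_n\|^2+s_n^2.$$

*If $t\ge0$ and $s_n\ge t\|g_n\|$ for all $n$, we may also require $2F(x)\ge(1+t^2)\|Bx\|^2$ for every $x\in H$.*

**Proof.** By (8), the map $(x_n,0)\mapsto(g_n,s_n)$ is well defined and firmly nonexpansive. Let $G$ be its extension from Lemma 2 and apply Lemma 1. The last assertion holds because $\{(g,s):s\ge t\|g\|\}$ is closed and convex. □

Condition (8) is preserved when all triples are multiplied by the same positive number.

**Lemma 4** (discrete Gronwall inequality). *If nonnegative numbers satisfy $y_N\le y+\sum_{n<N}\omega_ny_n$ for all $N\ge1$, then $y_N\le y\prod_{n<N}(1+\omega_n)$.*

Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the fixed parameters, never on the problem or on $N$.

## 3. Upper Bound

We first isolate the properties of a trajectory that the proof needs. Fix $0<\underline h\le\bar h$, and let $a,b,\kappa$ be as in (6).

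**Definition 2.** A *controlled path* consists of vectors with $x_{n+1}=x_n-h_ng_n$ and numbers $h_n\in[\underline h,\bar h]$, $\rho_n\ge\|g_n\|$, $e_n\ge0$, for $1\le n\le N$, such that

$$W_{nm}:=h_n\|g_n\|^2+h_m\|g_m\|^2-2\langle g_n-g_m,x_n-x_m\rangle$$

satisfies, for all $1\le m,n\le N$,

$$W_{nm}\le a(\rho_n^2+\rho_m^2)+4\langle g_n,g_m\rangle+e_n+e_m,\tag{9}$$

$$W_{nm}\le-b(\rho_n^2+\rho_m^2)+4\rho_n\rho_m+e_n+e_m.\tag{10}$$

We measure time backward from the end of the path and set

$$t_n=\sum_{i=n}^Nh_i,\qquad M(t)=\sum_{n:\,t_n\le t}h_n\rho_n^2,\qquad\mathcal E=\sum_{n=1}^Nh_ne_n.$$

Roughly, the next lemma says that $M$ must grow by the factor $2^\kappa$ when its argument is squared.

**Lemma 5.** *For a controlled path put $\bar M=M(t_1)$. Let $0<\varepsilon\le\frac12$, $P\ge\bar h$ and $\eta>0$ satisfy*

$$\eta P\le\varepsilon^2,\qquad\eta^2t_1\le\varepsilon^2,\qquad\rho_1^2+e_1\le\varepsilon^2\eta^2\bar M,\qquad\mathcal E\le\varepsilon\bar M.$$

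*Then*

$$2^\kappa M(P)\le\bar M+M\Big(\frac1{\varepsilon\eta}\Big)-M(P)+C\varepsilon\bar M.\tag{11}$$

**Proof.** *Step 1: moving averages.* Put $\nu_n=\eta h_n\le\varepsilon^2$. Add an index $0$ with $x_0=x_1$, $g_0=0$ and $h_0=\rho_0=e_0=0$. Let $\mathbb E_n$ denote averaging over $m\in\{0,\dots,n-1\}$ with the probability weights

$$\mu_{n0}=\prod_{1\le i<n}(1-\nu_i),\qquad\mu_{nm}=\nu_m\prod_{m<i<n}(1-\nu_i)\quad(m\ge1).$$

Telescoping gives

$$\sum_{n>m}h_n\mu_{nm}\le h_m\quad(m\ge1),\qquad\sum_nh_n\sqrt{\mu_{n0}}\le\frac2\eta.\tag{12}$$

For any scalar or vector sequence with $\varphi_0=\varphi_1$, induction on $n$ shows that

$$\sum_{m=1}^{n-1}\mu_{nm}\frac{\varphi_m-\varphi_{m+1}}{h_m}=\eta(\mathbb E_n\varphi_m-\varphi_n).$$

Let $\bar x_n=\mathbb E_nx_m$ and $\Phi_n=\mathbb E_n\|x_m-x_n\|^2$. The choices $\varphi_m=x_m$ and $\varphi_m=\|x_m-x_n\|^2$ yield

$$\mathbb E_ng_m=\eta(\bar x_n-x_n),\qquad\mathbb E_nW_{nm}=h_n\|g_n\|^2-2\langle g_n,x_n-\bar x_n\rangle-\eta\Phi_n.\tag{13}$$

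*Step 2: an exact identity.* The definitions give

$$\Phi_{n+1}=(1-\nu_n)\big(\Phi_n-2h_n\langle g_n,x_n-\bar x_n\rangle\big)+h_n^2\|g_n\|^2,$$

$$x_{n+1}-\bar x_{n+1}=(1-\nu_n)(x_n-\bar x_n)-h_ng_n.$$

Set

$$Z_n=2\|x_n-\bar x_n\|^2-\Phi_n,\qquad u_n=(1-\nu_n)h_n\mathbb E_nW_{nm}+\nu_nh_n^2\|g_n\|^2.$$

Substituting (13), we find

$$\Phi_{n+1}=(1-\nu_n^2)\Phi_n+u_n,\qquad Z_{n+1}=(1-\nu_n)^2Z_n+u_n.\tag{14}$$

Let $\chi_n=\prod_{n<i\le N}(1-\nu_i)$ and $c_n=\chi_n^2+\prod_{n<i\le N}(1-\nu_i^2)$. Since $\Phi_1=Z_1=0$,

$$\sum_{n=1}^Nc_nu_n=2\|x_{N+1}-\bar x_{N+1}\|^2\ge0,\qquad2\chi_n^2\le c_n\le1+\chi_n^2.\tag{15}$$

*Step 3: the added index.* By (10),

$$W_{n0}\le W_{n1}+2\rho_1\|x_n-x_1\|\le-b\rho_n^2+e_n+f_n,$$

where $f_n=4\rho_1\rho_n+e_1+2\rho_1\|x_n-x_1\|$. Thus (9) and (10) hold for $m=0$ after adding $f_n$ to their right sides.

Put $\Phi^*=\max_{n\le N+1}\Phi_n$. Using (12), $\mu_{n0}\|x_n-x_1\|^2\le\Phi^*$ and $\eta\le1/\bar h$, we obtain

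$$\Sigma:=\sum_nh_n\mu_{n0}f_n\le C\Big(\rho_1\sqrt{\bar M/\eta}+\frac{e_1+\rho_1\sqrt{\Phi^*}}\eta\Big)\le C\varepsilon\big(\bar M+\sqrt{\bar M\Phi^*}\big).$$

By (10), (12) and (14), we also have $\Phi^*\le\sum_n\max\{u_n,0\}\le C\bar M+\Sigma$. Hence

$$\Phi^*\le C\bar M,\qquad\Sigma\le C\varepsilon\bar M.$$

*Step 4: summation.* In (15), estimate $W_{nm}$ by (10) when $t_n\le P$, discarding the term $-b\rho_m^2$, and by (9) when $t_n>P$. The terms involving $e_n$, $e_m$, $f_n$ and $\nu_nh_n^2\|g_n\|^2$ contribute at most $C\varepsilon\bar M$.

The same is true of the mixed terms. Indeed, (13) and the bound $\mathbb E_n\rho_m^2\le\eta\bar M$ give

$$\sum_nh_n|\langle g_n,\mathbb E_ng_m\rangle|\le\eta\sqrt{\Phi^*t_1\bar M}\le C\varepsilon\bar M,\qquad\sum_{t_n\le P}h_n\rho_n\mathbb E_n\rho_m\le\sqrt{\eta P}\,\bar M\le\varepsilon\bar M.$$

For $t_n\le P$ we have $(1-\nu_n)c_n\ge2(1-2\eta P)\ge2-4\varepsilon^2$. Consequently,

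$$2bM(P)\le a\sum_{t_n>P}\big(1+(1-\nu_n)\chi_n^2\big)h_n\big(\rho_n^2+\mathbb E_n\rho_m^2\big)+C\varepsilon\bar M.$$

Only terms $\rho_m^2$ with $t_m>P$ occur in this sum. Note that

$$h_n\mu_{nm}(1-\nu_n)\chi_n=h_m\chi_m\nu_n,\qquad\sum_n\nu_n\chi_n\le1.$$

Together with (12), these show that the total coefficient of $\rho_m^2$ in the sum is at most $2h_m(1+\chi_m)$. Moreover $\chi_m\le1$ always, and $\chi_m\le e^{1/4-\eta t_m}\le2\varepsilon$ if $t_m>1/(\varepsilon\eta)$. Therefore

$$bM(P)\le a\big(\bar M-M(P)\big)+a\Big(M\Big(\frac1{\varepsilon\eta}\Big)-M(P)\Big)+C\varepsilon\bar M.$$

Since $2^\kappa=1+b/a$, this is (11). □

**Lemma 6.** *Every controlled path satisfies*

$$\rho_N^2\le C\Big(\frac{M(t_1)}{(\log(N+1))^\kappa}+\mathcal E\Big).$$

**Proof.** We may assume $\rho_N>0$. Put $s=\min\{\kappa,1/5\}$ and

$$\psi(t)=(\log t)^\kappa\big(1+(\log t)^{-s/2}\big).$$

This function is increasing, and $\psi(t')/\psi(t)\le(\log t'/\log t)^\kappa$ for $t'\ge t>1$.

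Fix a large constant $P_0\ge\bar h$. Since $M$ is a right-continuous step function with finitely many jumps, $M/\psi$ attains its maximum over $[P_0,\infty)$ at some $P$. Write $v=\log P$ and $\varepsilon=v^{-s}$. Then

$$\underline h\rho_N^2\le M(P_0)\le\psi(P_0)v^{-\kappa}M(P)\le\psi(P_0)\,\varepsilon M(P).\tag{16}$$

Let $T_k=2^kP^2/\varepsilon^2$ for $0\le k\le k_*:=\lceil4(3^\kappa+1)\varepsilon^{-4}\rceil$. As $\varepsilon^{-4}\le\varepsilon v$, for large $P_0$ we have

$$2v\le\log T_k\le2v+C\varepsilon v\le3v.$$

If $T_{k_*}>t_1$, then $3v\ge\log(\underline hN)$ and (16) proves the lemma. If $\mathcal E>\varepsilon M(P)$, then (16) again proves it. We show that one of these two cases must occur.

Suppose neither does. Maximality of $P$ gives $M(T_{k_*})+\mathcal E\le(3^\kappa+1)M(P)$. Hence, for some $1\le k\le k_*$,

$$\sum_{T_{k-1}<t_n\le T_k}h_n(\rho_n^2+e_n)\le\tfrac14\varepsilon^4M(P).$$

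The numbers $h_n$ in this range add up to at least $T_k/2-\bar h\ge T_k/4$. So some index $n_0$ in the range has $\rho_{n_0}^2+e_{n_0}\le\varepsilon^4M(P)/T_k$.

The path starting at $n_0$ now satisfies the hypotheses of Lemma 5 with $\eta=\varepsilon/\sqrt{T_k}$, and $M(P)\le\bar M\le M(T_k)$. Also $v\le\log(1/(\varepsilon\eta))\le v+C\varepsilon v$. Divide (11) by $M(P)$ and use maximality once more:

$$2^\kappa\le\frac{\psi(T_k)}{\psi(P)}+C\varepsilon\le2^\kappa\,\frac{1+2^{-s/2}\sqrt\varepsilon}{1+\sqrt\varepsilon}+C\varepsilon.$$

Thus $(1-2^{-s/2})\sqrt\varepsilon\le C\varepsilon$, with $C$ independent of $P_0$. This is false when $P_0$ is large. □

**Theorem 1.** *Assume (T1)–(T2), $Y_1=0$ and $K>2$. For $p\in S$ put $R=\|p_1-p\|+\|p_1-p_0\|$. Then Algorithm 1 satisfies*

$$F(p_N)\le\frac{CR^2}{(\log N)^\kappa}\qquad(N\ge2),$$

*where $C$ depends only on $\alpha,\delta,\lambda_1,K$ and $\sum\theta_n$.*

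**Proof.** Write

$$k_n=\alpha\lambda_n,\quad g_n=B\Lambda_n,\quad\rho_n=\|GA\Lambda_n\|,\quad d_n=p_n-p_{n-1},\quad q_n=\rho_n+\|d_n\|.$$

Since $Y_1=0$ and $\|g_n\|\le\rho_n$, formulas (4)–(5) give

$$d_{n+1}=\theta_nd_n-k_ng_n,\qquad k_{n+1}\|g_n\|^2\le\gamma\rho_n^2,\qquad\min\{k_1,\gamma\}\le k_n\le K.$$

The increases of $k_n$ add up to at most $K\sum\log\vartheta_n$, so $\sum|k_{n+1}-k_n|\le C$.

*Step 1: removing the inertia.* Let $\sigma_n=\sum_{j\ge n}\theta_n\cdots\theta_j$. Then $\sigma_n\le\prod_j(1+\theta_j)$ and $\sigma_n=\theta_n(1+\sigma_{n+1})$. Hence

$$\omega_n:=\sigma_n+\sigma_{n+1}+|k_{n+1}-k_n|$$

satisfies $\theta_n\le\omega_n$ and $\sum\omega_n\le C$. Put $x_n=p_n+\sigma_nd_n$ and $h_n=(1+\sigma_{n+1})k_n$. Then

$$x_{n+1}=x_n-h_ng_n,\qquad\|x_n-\Lambda_n\|\le\omega_n\|d_n\|,\qquad h_n\le k_{n+1}+C\omega_n.$$

Since $k_{n+1}-2\le(1-2/K)k_{n+1}$, it follows that

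$$h_n\|g_n\|^2\le(\gamma+C\omega_n)\rho_n^2,\qquad(h_n-2)\|g_n\|^2\le(a+C\omega_n)\rho_n^2.\tag{17}$$

*Step 2: summability.* By (7) and the first inequality in (17),

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-bh_n\rho_n^2+C\omega_nq_n^2.\tag{18}$$

Let $D_n=\max\{R,\|x_1-p\|,\dots,\|x_n-p\|\}$. We have

$$\rho_n\le D_n+\omega_n\|d_n\|,\qquad\|d_{n+1}\|\le KD_n+(1+K)\omega_n\|d_n\|.$$

Induction gives $\|d_{n+1}\|\le(1+K)D_n\prod_{i\le n}(1+(1+K)\omega_i)$, so $q_n\le CD_n$. Now (18) yields $D_{n+1}^2\le(1+C\omega_n)D_n^2$. Therefore

$$q_n\le CR,\qquad\sum_nh_n\rho_n^2\le CR^2.\tag{19}$$

*Step 3: the last iterate.* Let $\mathcal I=\{\lfloor N/2\rfloor,\dots,N-1\}$ and $q^*=\max_{n\in\mathcal I}q_n$. For $m,n\in\mathcal I$, (7) gives

$$\langle g_n-g_m,x_n-x_m\rangle\ge\max\{\|g_n-g_m\|^2,(\rho_n-\rho_m)^2\}-2q^*(\omega_nq_n+\omega_mq_m).$$

Together with (17), this shows that the indices in $\mathcal I$ form a controlled path with $e_n=Cq^*\omega_nq_n$. Furthermore,

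$$\|d_N\|\le\omega_{N-1}q_{N-1}+K\rho_{N-1},\qquad\rho_N\le(1+K)\rho_{N-1}+\theta_N\|d_N\|.$$

Bounding $\rho_{N-1}$ by Lemma 6 and (19), we obtain

$$q_N^2\le CR^2(\log(N+1))^{-\kappa}+Cq^*\sum_{n\in\mathcal I}\omega_nq_n.$$

Set $H_N=\max_{n\le N}q_n(\log(n+1))^{\kappa/2}$. The last estimate holds for every $N\ge2$, and $q_1\le CR$. Hence

$$H_N^2\le CR^2+CH_N\sum_{n<N}\omega_nH_n,\qquad\text{so}\qquad H_N\le CR+C\sum_{n<N}\omega_nH_n.$$

Lemma 4 gives $H_N\le CR$. Finally, $\|GAp_N\|\le\rho_N+\theta_N\|d_N\|\le Cq_N$. □

**Remark 1.** Estimate (19) does not use $K>2$, and it gives $\min_{n\le N}F(\Lambda_n)\le CR^2/N$. If $Y_1=0$, $\theta_n\equiv0$ and $K\le2$, then (7) shows that $\|g_n\|$ is nonincreasing. In that case $2F(p_N)\le\|g_N\|\,\|p_N-p\|\le CR^2N^{-1/2}$. The next section shows that every polynomial last-iterate rate fails as soon as $K>2$.

## 4. Lower Bounds

### 4.1. Sharpness of the Logarithmic Rate

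The trajectory below consists of bumps travelling along $\mathbb Z$ and a small component that takes a new direction at every step. At each stage, one bump hands over to another whose width is roughly the square root of its own. Each stage loses a factor $Q$ in squared norm, and about $\log_2\log N$ stages suffice for $N$ steps.

**Lemma 7.** *Let $0<\beta<1$ and $Q>1$. There are $j_0$ and $c>0$ with the following property. For every integer $J\ge j_0$ there are $T\ge2^{2^J}$ and vectors $x_1,\dots,x_{T+1}$ in a Hilbert space such that, with $d_n=x_n-x_{n+1}$ for $1\le n\le T$ and $x_0=d_0=0$:*

*(a) for $0\le m<n\le T$,*

$$\|(x_n-d_n)-(x_m-d_m)\|^2-\|x_n-x_m\|^2\le\beta\|d_n-d_m\|^2-\beta Q(\|d_n\|-\|d_m\|)^2;\tag{20}$$

*(b) $\|x_n\|^2\le2$ for all $n$, and $\|d_T\|^2\ge cQ^{-J}$;*

*(c) $\langle d_1,d_m\rangle\le\|d_1\|^2$ for $0\le m\le T$.*

**Proof.** Put

$$\varepsilon_j=2^{-j},\qquad\ell_j=2^{2^j+5j},\qquad L_j=\ell_j\varepsilon_j^{-3}.$$

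Then $L_{j+1}=2^8\varepsilon_j^2\ell_j^2$. We take $j_0$ large. The constants $C$ and those in $O(\cdot)$ depend only on $\beta$ and $Q$.

*Step 1: amplitudes.* We define $w_n>0$ and $z_i(n)\ge0$ for $j_0-1\le i\le J$. Start with $w_1=1/L_{J+1}$, $z_J(1)=1$ and $z_i(1)=0$ for $i<J$.

Run stages $j=J,J-1,\dots,j_0$. Stage $j$ starts at an index $n_j$, with $n_J=1$, and we put $E_j=z_j(n_j)^2$. As long as $z_j(n)^2>2\varepsilon_jE_j$, the index $n$ belongs to stage $j$ and

$$\begin{aligned}w_{n+1}&=(1+1/L_j)w_n,\\z_j(n+1)^2&=z_j(n)^2-2\beta Qw_n,\\z_{j-1}(n+1)&=\sqrt{2\beta(1-\varepsilon_j)L_j}\,\big(\sqrt{w_{n+1}}-\sqrt{w_{n_j}}\big).\end{aligned}$$

The other amplitudes are unchanged. The first index that fails the test is $n_{j-1}$. Set $T=n_{j_0-1}-1$.

We claim that $L_jw_{n_j}\le\varepsilon_j^2E_j$ at the start of each stage. This holds for $j=J$. Suppose it holds for $j$. During the stage,

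$$z_j(n)^2=E_j-2\beta QL_j(w_n-w_{n_j}).$$

So the stage is finite, and $w_n\le CE_j/L_j$ within it. Each decrement of $z_j^2$ is then at most $\varepsilon_jE_j$. The recursion is therefore well defined, and $z_j^2$ ends in $(\varepsilon_jE_j,2\varepsilon_jE_j]$. It follows that

$$2\beta QL_jw_{n_{j-1}}=(1+O(\varepsilon_j))E_j,\qquad\frac{w_{n_j}}{w_{n_{j-1}}}=O(\varepsilon_j^2),\qquad E_{j-1}=(1+O(\varepsilon_j))\frac{E_j}Q.\tag{21}$$

Hence $L_{j-1}w_{n_{j-1}}\le CE_{j-1}L_{j-1}/L_j\le\varepsilon_{j-1}^2E_{j-1}$, which proves the claim.

By (21), $w_n$ grows by a factor larger than $e$ in each stage. Thus stage $j$ has at least $L_j$ indices, and $T\ge2^{2^J}$. Since $\sum\varepsilon_j<\infty$, (21) also gives $w_T\ge cQ^{-J}$, with $c$ depending on $j_0$ as well.

Let $\Delta$ denote the forward difference in $n$. For $n$ in stage $j$ we have

$$\Delta(z_j^2)(n)=-2\beta Qw_n,\qquad0\le\Delta(z_{j-1}^2)(n)\le2\beta(1-\varepsilon_j)w_n,\tag{22}$$

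$$\max_i\ell_i(\Delta z_i(n))^2\le C\varepsilon_j^2w_n,\qquad\sum_i\frac{z_i(n)^2}{\ell_i^2}\le C\varepsilon_j^2w_n.\tag{23}$$

The first part of (23) follows from

$$(\Delta z_j(n))^2\le\frac{Cw_n^2}{\varepsilon_jE_j}\le\frac{Cw_n}{\varepsilon_jL_j},\qquad(\Delta z_{j-1}(n))^2\le\frac{w_n}{L_j}.$$

The second part holds because $z_i(n)^2\le2L_{i+1}w_n$ for all $i$, and $z_i(n)=0$ for $i<j-1$.

*Step 2: vectors.* Let $(f_n)$ be the standard basis of $\ell^2(\mathbb Z)$ and let $U$ be the shift. Let $u_i$ be the unit vector proportional to $\sum_{k=0}^{\ell_i}\sin(\pi k/\ell_i)f_k$. Then $\|Uu_i-u_i\|\le C/\ell_i$. The correlation $\langle U^ku_i,u_i\rangle$ lies in $[0,1]$ and vanishes for $k\ge\ell_i$.

In an orthogonal sum of copies of $\ell^2(\mathbb Z)$, define

$$x_n=\Big(\sqrt{w_n}f_n,\ \big(z_i(n)U^nu_i\big)_i\Big).$$

Split $d_n=(d_n',d_n'')$ in the same way. For $n$ in stage $j$, (23) gives

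$$\|d_n'\|^2=w_n+w_{n+1},\qquad\|d_n''\|^2\le C\varepsilon_j^2w_n.\tag{24}$$

In particular, $\|d_n\|=(1+O(\varepsilon_j^2))\sqrt{2w_n}$. Also $\langle d_n',d_m'\rangle\le0$ for $m\ne n$.

*Step 3: proof of (a).* Let $m<n$, with $n$ in stage $j$, and put $w_0=0$. Both $w_k$ and the parameter $\varepsilon$ of the stage containing $k$ are nondecreasing in $k$. By Step 2, the right side of (20) is at least

$$2\beta(w_n+w_m)-2\beta Q(\sqrt{w_n}-\sqrt{w_m})^2-C\varepsilon_j^2w_n.\tag{25}$$

For $m\ge1$, put $r_i=\langle U^{n-m}u_i,u_i\rangle$. Then

$$\|x_n-x_m\|^2=w_n+w_m+\sum_i\Big[(1-r_i)\big(z_i(n)^2+z_i(m)^2\big)+r_i\big(z_i(n)-z_i(m)\big)^2\Big].$$

Replace $(n,m)$ by $(n+1,m+1)$, which leaves each $r_i$ unchanged. The last term in the bracket changes for at most four values of $i$, and only if $n-m<\ell_i$. By (23), each such change is at most

$$4\ell_i\max_{m\le k\le n}(\Delta z_i(k))^2\le C\varepsilon_j^2w_n.$$

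The term $w_n+w_m$ grows by at most $2w_n/L_j$. By (22), the left side of (20) is therefore at most

$$2\beta(1-\varepsilon_j)w_n+2\beta w_m-2\beta Q(1-r_j)w_n+C\varepsilon_j^2w_n.\tag{26}$$

For $m=0$, the same bound holds with $r_j=0$, directly from (22).

If $r_j=0$, then $(\sqrt{w_n}-\sqrt{w_m})^2\le(1-r_j)w_n$. Otherwise $m\ge1$ and $n-m<\ell_j$, so

$$w_m\ge(1+1/L_j)^{-\ell_j}w_n\ge(1-\varepsilon_j^3)w_n,$$

and $(\sqrt{w_n}-\sqrt{w_m})^2\le\varepsilon_j^3w_n$. In both cases (25) exceeds (26) by at least $(2\beta\varepsilon_j-C\varepsilon_j^2)w_n\ge0$. This proves (a).

*Step 4: proof of (b) and (c).* Taking $m=0$ in (a) shows that $\|x_n\|$ is nonincreasing for $n\ge1$. Since $\|x_1\|^2=1+w_1$ and $\|d_T\|^2\ge2w_T$, (b) follows.

For $m>1$ we have $\langle d_1,d_m\rangle\le\langle d_1'',d_m''\rangle$, and the right side vanishes if $m\ge\ell_J+2$. For smaller $m$, the index $m$ is in stage $J$ and $w_m\le2w_1$. Then (24) bounds the right side by $C\varepsilon_J^2w_1\le\|d_1\|^2$. This proves (c). □

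**Theorem 2.** *Assume (T2), $\theta_n\equiv0$, $\vartheta_n\equiv1$ and $K=\alpha\lambda_1>2$. There is $c>0$ such that, for every $N\ge2$, some SVIP with $Y_1=0$, $\|A\|=1$, $\dim X_1\le N+1$ and $0\in S$ has a starting point $p_0=p_1$, $\|p_1\|\le1$, for which Algorithm 1 gives*

$$F(p_N)\ge\frac c{(\log N)^\kappa}.$$

*Moreover, this problem satisfies $\delta F(x)\ge\lambda_1\|Bx\|^2$ for every $x$.*

**Proof.** Apply Lemma 7 with $\beta=1-2/K$ and $Q=2^\kappa$, so that $\beta Q=2/\gamma-2/K$. Let $J\ge j_0$ be the least integer with $2^{2^J}\ge N$. Put

$$g_n=d_n/K,\qquad s_n=\sqrt{K/\gamma-1}\,\|g_n\|.\tag{27}$$

After multiplication by $2K$, condition (8) is exactly (20).

Keep the zero triple and the last $N$ triples, divide them by $\sqrt2$, and renumber the latter from $1$ to $N$. Apply Lemma 3 in the span of the vectors involved, which has dimension at most $N+1$. Then $\delta F\ge\lambda_1\|B\|^2$ everywhere, with equality at each $x_n$.

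Rule (5) therefore keeps $\lambda_n=\lambda_1$. Starting from $x_1$, Algorithm 1 produces $p_n=x_n$. By Lemma 7(b), $F(p_N)\ge c(2^J)^{-\kappa}$, and $2^J\le C\log N$. □

### 4.2. Failure of Every Uniform Rate for Two Operators

The hypothesis $Y_1=0$ cannot be removed from Theorem 1. In (4), the stepsize multiplies $B$ but does not enter the resolvent. A rotation in $Y_1$ can thus cancel a rotation in $B$ at one stepsize and release it after a very small decrease.

**Theorem 3.** *Assume (T2), $\theta_n\equiv0$ and $\alpha\lambda_1>2$. There is $c>0$ such that, for every $N\ge2$, some SVIP with bounded skew linear $Y_1$, $\|A\|=1$ and $0\in S$ has a starting point $p_0=p_1$, $\|p_1\|\le1$, for which Algorithm 1 gives $F(p_N)\ge c$.*

**Proof.** Put $k=\alpha\lambda_1$ and $\Gamma=4+2\lambda_1+4k/\gamma$. We fix a small $\varepsilon>0$ independent of $N$. Constants in $O(\cdot)$ depend only on $\alpha,\delta,\lambda_1$.

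*Step 1: linear operators.* Let $f_0,f_1,\dots$ be the standard basis of $\ell^2$. Define

$$\Omega_jx=\langle x,f_{j+1}\rangle f_j-\langle x,f_j\rangle f_{j+1},\qquad\mu_j=\lambda_1-2^{-j}\varepsilon\qquad(j\ge0),$$

and $v_j=\varepsilon^{(j+7)^2}$ for $j\ge-1$. Set

$$V=\sum_{j\ge0}v_j\Omega_j,\qquad\tilde V=\sum_{j\ge0}\mu_jv_j\Omega_j,\qquad D=V+\Gamma(V^*V+\tilde V^*\tilde V).$$

The operators $V$ and $\tilde V$ are skew and have norm $O(\varepsilon)$. For the seminorm $|x|=(\|Vx\|^2+\|\tilde Vx\|^2)^{1/2}$ we have

$$\langle Dx,x\rangle=\Gamma|x|^2,\qquad\|Dx-Vx\|=O(\varepsilon)|x|,\qquad\|Dx\|\le2|x|.\tag{28}$$

Since $\Gamma\ge2\lambda_1$ and $e^{\tilde V}$ is orthogonal, the map

$$T_\mu=(1-\alpha)I+\alpha e^{\tilde V}(I-\mu D)$$

is nonexpansive for $0<\mu\le\lambda_1$.

Let $j\ge1$, and let $x$ be a unit vector in $\operatorname{span}\{f_j,f_{j+1}\}$. Any product of two factors from $\{V,\tilde V\}$ sends $x$ to a vector of norm $O(v_{j-2}^2)$. Hence

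$$T_\mu x=x+\alpha(\tilde V-\mu V)x+O(v_{j-2}^2).$$

For $\mu=\mu_{j-1}$, the coefficient of $\Omega_{j-1}$ vanishes. With $\varphi_j=\alpha\varepsilon2^{-j}v_j$, we obtain

$$T_{\mu_{j-1}}x=e^{\varphi_j\Omega_j}x+O(v_{j+1}+v_{j-2}^2).$$

By nonexpansiveness, these errors add along an orbit. Thus $m_j=\lceil\pi/(2\varphi_j)\rceil$ applications of $T_{\mu_{j-1}}$ carry $f_{j+1}$ to $f_j$, up to an error

$$O\big(\varphi_j+(v_{j+1}+v_{j-2}^2)/\varphi_j\big)=O((2\varepsilon)^j).\tag{29}$$

*Step 2: stepsizes.* Let block $j$ consist of $m_j$ copies of $\mu_{j-1}$. List the blocks in the order $\dots,3,2,1$ and keep the last $N-1$ entries. If these begin with the last $i$ entries of block $j$, put $u_1=e^{-i\varphi_j\Omega_j}f_j$.

Replace the first entry by the given $\lambda_1$, call the resulting list $\lambda_1,\dots,\lambda_{N-1}$, and set $\lambda_N=\lambda_{N+1}=\mu_0$. These numbers are nonincreasing, and $k_n:=\alpha\lambda_n=k+O(\varepsilon)>2$.

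Define $u_{n+1}=T_{\lambda_n}u_n$ and $\tau_n=|u_n|$. Changing the first entry causes an error $O(\varepsilon)$, so (29) gives $\|u_N-f_1\|=O(\varepsilon)$. Hence

$$\tau_N\ge|\langle Vu_N,f_0\rangle|\ge v_0/2.$$

Also $\|u_{n+1}-u_n\|\le\|\tilde Vu_n\|+\lambda_1\|Du_n\|=O(\tau_n)$. It follows that $\tau_{n+1}=(1+O(\varepsilon))\tau_n$, and all $\tau_n$ are positive.

*Step 3: realization by rule (5).* In $H=\ell^2\times\ell^2$, for $1\le n\le N$, put

$$y_n=\frac{\tau_nf_n-\tau_{n+1}f_{n+1}}{k_n},\qquad x_n=(u_n,\tau_nf_n),\qquad g_n=(Du_n,y_n),$$

and $s_n=\sqrt{k_{n+1}/\gamma-1}\,\|g_n\|$. Give the zero triple index $0$, with $u_0=y_0=0$ and $\tau_0=0$. We verify (8) for $m<n$. First,

$$\langle y_n,\tau_nf_n\rangle-\|y_n\|^2=\Big(\frac{k-2}{k^2}+O(\varepsilon)\Big)\tau_n^2.$$

The mixed expression $2\langle y_n,y_m\rangle-\langle y_n,\tau_mf_m\rangle-\langle y_m,\tau_nf_n\rangle$ vanishes unless $n=m+1\ge2$. In that case it equals $\tau_n^2(k_n-2)/(k_nk_m)\ge0$. Together with (28), this gives

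$$\langle g_n-g_m,x_n-x_m\rangle-\|g_n-g_m\|^2\ge(\Gamma-4)|u_n-u_m|^2+\frac{k-2}{2k^2}(\tau_n^2+\tau_m^2).$$

Next, consider the seminorm

$$\mathcal N(u)=\sqrt{k/\gamma-1}\,\big(\|Vu\|^2+2|u|^2/k^2\big)^{1/2}.$$

It satisfies $\mathcal N(u)^2\le(2k/\gamma)|u|^2$, and $s_n=\mathcal N(u_n)+O(\varepsilon)\tau_n$. Therefore

$$(s_n-s_m)^2\le\frac{4k}\gamma|u_n-u_m|^2+O(\varepsilon^2)(\tau_n^2+\tau_m^2).$$

Thus (8) holds for small $\varepsilon$.

Take $A$ and $Y_2$ from Lemma 3, and let $Y_1=(-\lambda^{-1}\tanh(\tilde V/2))\oplus0$. This operator is bounded and skew, and $2J_\lambda^{Y_1}-I=e^{\tilde V}\oplus I$. Step (4) with stepsize $\lambda_n$ sends $x_n$ to $x_{n+1}$. Moreover,

$$\frac{\delta F(x_n)}{\|g_n\|^2}=\lambda_{n+1}\le\vartheta_n\lambda_n,$$

so (5) generates exactly the prescribed stepsizes.

Finally, $\|x_1\|\le2$ and $F(x_N)\ge\frac12\|y_N\|^2\ge v_0^2/(8k^2)$. Halving all triples gives the theorem. □

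## 5. Theoretical Application

### 5.1. One Slow Problem

**Corollary 1.** *Take the parameters of Theorem 2 and any positive sequence $\zeta_N\to0$. There are a solvable SVIP on separable Hilbert spaces, with $Y_1=0$ and $\|A\|=1$, and a starting point such that $F(p_N)\ge\zeta_N(\log N)^{-\kappa}$ for infinitely many $N$.*

**Proof.** With $c$ from Theorem 2, choose $2\le N_1<N_2<\cdots$ such that $\zeta_{N_i}\le c4^{-i}$. Take the problem for $N_i$, with its triples multiplied by $2^{-i}$, and form the orthogonal sum over $i$.

The sum of the maps $G$ is well defined and firmly nonexpansive, since each fixes $0$. The inequality $\delta F\ge\lambda_1\|B\|^2$ passes to the sum, so $\lambda_n\equiv\lambda_1$. The components therefore evolve independently, and the $i$th one gives the bound at $N_i$. □

### 5.2. Growing Stepsizes and Inertia

**Corollary 2.** *Assume (T2), $K>2$, and $\theta_n=0$ for all large $n$. Let $\kappa'>\kappa$. There is $c>0$ such that, for infinitely many $N$, some SVIP with $Y_1=0$, $\|A\|=1$ and $0\in S$ has a starting point $p_0=p_1$, $\|p_1\|\le1$, with $F(p_N)\ge c(\log N)^{-\kappa'}$. Hence the exponent in Theorem 1 is optimal for these parameters.*

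**Proof.** The exponent (6) is continuous and decreasing in $K$, and it tends to infinity as $K\downarrow2$. Choose $K'\in(2,K)$ with exponent $\kappa'$. For any $J\ge j_0$, form the triples (27) with $K'$ in place of $K$, keeping all $T$ of them.

By Lemma 7(c), condition (8) survives the addition of the triples $(x_1+tg_1,g_1,s_1)$ for $t\ge0$. Apply Lemma 3 to the enlarged family.

At all of its nonzero triples, rule (5) reads $\alpha\lambda_{n+1}=\min\{K',\vartheta_n\alpha\lambda_n\}$. Choose $n_*$ so that this recursion gives $\alpha\lambda_n=K'$, and $\theta_n=0$, for all $n\ge n_*$.

On the added ray, $B$ is constant. Starting there with $p_0=p_1$, the points $p_1,\Lambda_1,p_2,\Lambda_2,\dots$ move monotonically in the direction $-g_1$. Their displacement up to $p_{n_*}$ is $-t_*g_1$, where $t_*$ depends only on the parameters.

Start at $p_1=x_1+t_*g_1$, so that $\|p_1\|\le C$. Then $p_{n_*+n-1}=x_n$ for $1\le n\le T$. At $N=n_*+T-1\ge2^{2^J}$, Lemma 7(b) gives the bound. Rescale, and let $J\to\infty$. □

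### 5.3. Undelayed Polyak Stepsizes

**Corollary 3.** *Let $0<\gamma<2<K$, and let $\kappa$ be given by (6). Consider*

$$x_{n+1}=x_n-h_nBx_n,\qquad h_n=\min\{K,\ 2\gamma F(x_n)/\|Bx_n\|^2\}.$$

*The supremum of $F(x_N)$ over problems with $Y_1=0$, $\|A\|\le1$ and $\operatorname{dist}(x_1,S)\le1$ is of exact order $(\log N)^{-\kappa}$. The lower bound also holds, for every $K>2$, for scheme (3) with $\theta_n\equiv0$ and $\gamma=\alpha\delta/2$.*

**Proof.** Here $h_n\in[\gamma,K]$, and (17)–(18) hold with $\omega_n=0$. The iterates form a controlled path with $e_n=0$ and $M(t_1)\le1/b$. Lemma 6 gives the upper bound.

Along the trajectory of Theorem 2, the quotient $2\gamma F/\|B\|^2$ equals $K$. Both methods therefore follow that trajectory. □

## 6. Conclusions

For $Y_1=0$ and $K>2$, the convergence theorem of Zhang and Ma can be strengthened to $F(p_N)=O((\log N)^{-\kappa})$, and no better order holds throughout its parameter range. Without inertia, the value $K=2$ separates polynomial from logarithmic worst-case behavior. For general $Y_1$, their hypotheses imply no uniform last-iterate rate.

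## 7. Discussion

The exponent measures the worst-case cost of a wide parameter range. It decreases to $\log_2(4/(\alpha\delta))$ as $K\to\infty$, and it tends to $0$ as $\alpha\delta\to4$. In contrast, for $Y_1=0$ the smallest value of $F(\Lambda_n)$ among $N$ steps is $O(1/N)$. The algorithm already computes these values, so returning the best point gives a much stronger guarantee without further operator evaluations.

Our examples use general monotone operators and unbounded dimension. They do not give lower bounds in a fixed dimension or for split feasibility problems. Theorem 1 covers all summable inertia, but we have proved sharpness only for inertia that eventually vanishes.
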